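\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb}

\newtheorem{defn}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}

\newcommand{\K}{\mathcal{K}}
\newcommand{\Kinf}{\mathcal{K}_{\infty}}
\newcommand{\KL}{\mathcal{KL}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sys}{\mathcal{S}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}

\begin{document}

\title{\huge Detectability Does Not Make Robust Global State Estimation Computable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An incrementally input/output-to-state stable (i-IOSS) discrete-time system is known to admit a robustly globally asymptotically stable (RGAS) estimator, namely a full information estimator (FIE) tuned to its i-IOSS bound. This paper shows that the existence result cannot be made algorithmic. We construct an i-IOSS system with affine dynamics, a polynomial output and integer coefficients for which no computable estimator is RGAS, whatever time and memory it uses. Moreover, every computable estimator for this system either has unbounded error in a run with bounded disturbances and an exact prior, or fails to converge in a run with vanishing disturbances. The construction uses an unbounded state space and disturbances whose bound is not known in advance. We then show what either half of an i-IOSS bound achieves. For a given transient bound in time-discounted form, we obtain necessary and sufficient conditions for a continuous, coercive, monotone cost of the residual norms to make the unconstrained FIE RGAS on all systems with that bound. No such cost serves all i-IOSS systems. If only the gain is given, a two-stage estimator is RGAS.
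\end{abstract}

\section{Introduction}

The full information estimator (FIE) fits a trajectory of the model to all past measurements. It underlies the stability theory of moving-horizon estimation. Rawlings and Ji \cite{RJ} asked when it is robustly globally asymptotically stable (RGAS) under bounded disturbances, given that the system is detectable in the sense of incremental input/output-to-state stability (i-IOSS) \cite{SW97}. Hu, Xie and You \cite{HXY} gave sufficient conditions. Their cost combines a max-norm penalty on the disturbances with a decaying weight on the prior, and the decay must be matched to the transient term of the i-IOSS bound. Related costs were studied in \cite{Ji,Hu17}.

Later work showed that i-IOSS is necessary \cite{ART} and sufficient \cite{KM,Hu21} for the existence of a robustly stable estimator. The sufficiency proofs build the cost from the comparison functions in the i-IOSS bound. Less tuning is needed under exponential detectability \cite{AR,Sch,MKZ}, but in general these functions must be supplied along with the model. One might expect this to be a feature of the proofs. The model determines the functions, and an FIE may compute for as long as it likes at every step.

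This paper shows that the model is not enough. Theorem \ref{thm:main} gives one i-IOSS system, with affine dynamics and a polynomial sensor, for which no algorithm of any kind is an RGAS estimator. The statement is global in the initial state and in the disturbance level. For disturbances below a known level, however small, we show that no design algorithm handles a one-parameter family of such systems. This differs from the undecidability of stability \cite{BBKPT,BT}: our system is proved to be detectable, and it is the estimator that cannot be computed. A result of a similar kind is known for conditional probabilities \cite{AFR}. Our construction uses Hooper's device of nested recursive calls \cite{Hooper} and the affine coding of stacks \cite{Moore,BBKPT}.

We also determine what partial knowledge of the bound achieves. Theorem \ref{thm:cost} characterizes the monotone costs that work when only the transient term is known. It gives exact tuning ranges for costs of the type proposed in \cite{HXY}, and it shows that a sum of stage costs, discounted or not, cannot replace them in this setting. Theorem \ref{thm:gain} shows that the gain alone also suffices.

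Section \ref{sec:fie} sets up the problem. Section \ref{sec:main} proves the uncomputability result, and Section \ref{sec:partial} treats partial knowledge. Examples follow in Section \ref{sec:ex} and conclusions in Section \ref{sec:con}.

\section{Full Information Estimation}\label{sec:fie}

We write $|\cdot|$ for the Euclidean norm and use the classes $\K$, $\Kinf$ and $\KL$ in their usual sense. Consider
\begin{equation}\label{eq:sys}
x^{+}=f(x,w),\qquad y=h(x)+v,
\end{equation}
where $x\in\R^n$, the maps $f$ and $h$ are continuous and known, and the disturbances $w$ and $v$ are unknown. On a horizon $0,\dots,t$, the last process disturbance $w(t)$ has no effect and is always read as zero. For two trajectories, $\Delta$ denotes the difference of corresponding quantities, and
\[
\delta_i:=\big|\big(\Delta w(i),\,\Delta h(x(i))\big)\big|.
\]
The next two definitions are equivalent to those in \cite{HXY}.

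\begin{defn}(i-IOSS)
The system is i-IOSS if there are a \emph{transient bound} $\beta\in\KL$ and a \emph{gain} $\alpha\in\Kinf$ such that any two trajectories satisfy, for all $t\ge0$,
\begin{equation}\label{eq:ioss}
|\Delta x(t)|\le\beta(|\Delta x(0)|,t)+\alpha\Big(\max_{i\le t}\delta_i\Big).
\end{equation}
\end{defn}

An \emph{estimator} is any sequence of maps $(\bar x_0,y(0),\dots,y(t))\mapsto\hat x(t)$, where $\bar x_0$ is a prior guess of $x(0)$.

\begin{defn}(RGAS)
An estimator is RGAS if there are $\beta_x\in\KL$ and $\alpha_x\in\Kinf$ such that
\begin{equation}\label{eq:rgas}
|x(t)-\hat x(t)|\le\beta_x(s,t)+\alpha_x(r)
\end{equation}
whenever $|x(0)-\bar x_0|\le s$ and $|(w(i),v(i))|\le r$ for all $i\le t$.
\end{defn}

\begin{defn}(Computable estimator)\label{def:comp}
An estimator is computable if some Turing machine, given $t$ and rational $\bar x_0,y(0),\dots,y(t)$, returns a rational vector within distance $1/4$ of $\hat x(t)$.
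\end{defn}

This is a weak requirement. It imposes no continuity in the data and no limit on time or memory.

A candidate trajectory satisfies $\chi^+=f(\chi,\omega)$ and $y=h(\chi)+\nu$. Its prior deviation is $p=|\chi(0)-\bar x_0|$, and its residuals are $d_i=|(\omega(i),\nu(i))|$. The FIE solves
\begin{equation}\label{eq:fie}
\min_{\chi(0),\,\boldsymbol\omega}\;V_t(p;d_0,\dots,d_t)
\end{equation}
and returns $\hat x(t)=\chi(t)$. No bounds on the state or the disturbances are imposed in \eqref{eq:fie}. We call the FIE RGAS if \eqref{eq:rgas} holds for all minimizers.

The following variant of a standard characterization \cite{SW96} will be used for both \eqref{eq:ioss} and \eqref{eq:rgas}.

\begin{lem}\label{lem:iss}
Let $E(s,r,t)\ge0$ be finite and nondecreasing in $s,r\ge0$, and let it tend to zero as $(s,r)\to0$ for each integer $t\ge0$. Suppose that
\[
G(r):=\sup_s\,\limsup_{t\to\infty}E(s,r,t)
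\]
is finite for every $r$ and tends to zero as $r\to0$. Then $E(s,r,t)\le\tilde\beta(s,t)+\gamma(r)$ for some $\tilde\beta\in\KL$ and $\gamma\in\Kinf$.
\end{lem}
\begin{proof}
The function $\kappa(u)=\sup_tE(u,u,t)$ is finite. It tends to zero as $u\to0$, by the assumption on $G$ for large $t$ and the assumption on $E$ for the finitely many other $t$. Choose $\gamma\in\Kinf$ with $\gamma(u)>\max\{\kappa(u),G(2u)\}$ for $u>0$, and put
\[
B(s,t)=\sup_r\max\{E(s,r,t)-\gamma(r),0\}.
\]
Only $r\le s$ contributes, so $B(s,t)\le\kappa(s)$. Given $\epsilon>0$, take $r_0>0$ with $G(r_0)<\epsilon$ and cover $[r_0,s]$ by finitely many intervals $[u,2u]$. For large $t$ we have $E(s,r_0,t)<\epsilon$, and $E(s,2u,t)<\gamma(u)$ for each of these intervals. Thus $B(s,t)\to0$ as $t\to\infty$. A function with these two properties that is nondecreasing in $s$ has a $\KL$ majorant.
\end{proof}

\section{Uncomputability of RGAS Estimation}\label{sec:main}

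We begin with one fact from computability theory and one lemma. Let $W_1,W_2,\dots$ be the standard list of computably enumerable sets, and let $W_{e,t}$ be the finite part of $W_e$ enumerated in $t$ steps. The set of $e$ for which $W_e$ is finite is $\Sigma^0_2$-complete, while every limit of a computable sequence of guesses is $\Delta^0_2$ \cite{Soare}. Hence:

\smallskip
\noindent(F) \emph{No computable function of $(e,t)$ is eventually $1$ in $t$ whenever $W_e$ is finite, and eventually $0$ whenever $W_e$ is infinite.}
\smallskip

For $t\ge1$, let $\ell_e(t)$ be the least $k\ge1$ with $W_{e,k}=W_{e,t}$. This function is computable and nondecreasing in $t$, and it is bounded exactly when $W_e$ is finite. Define a set of pairs of positive integers by
\[
\Pi=\{(e,k):\ \ell_e(t)=k\text{ for all }t\ge k\}.
\]
Its complement is computably enumerable. For a given $e$, it contains exactly one pair $(e,k)$ if $W_e$ is finite, and none otherwise.

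The lemma expresses membership in $\Pi$ by a polynomial constraint on consecutive vectors. Since i-IOSS concerns all initial states, the constraint has to work from every starting vector, including those that encode no genuine computation.

\begin{lem}(Polynomial verifier)\label{lem:ver}
There is a nonnegative polynomial $P(A,Z,\zeta,\zeta')$ with integer coefficients, in scalars $A,Z$ and vectors $\zeta,\zeta'$ of equal length, with the following properties. Call $\zeta_0,\zeta_1,\dots$ an \emph{$(A,Z)$-run} if $P(A,Z,\zeta_i,\zeta_{i+1})=0$ for all consecutive terms.

a) There is an integer $C\ge1$ such that $P\le1$ implies $|\zeta|,|\zeta'|\le C$.

b) If $a,z\in\R$ and an infinite $(a^2,z^2)$-run exists, then $(|a|,|z|)\in\Pi$.

c) An algorithm, given positive integers $e,k$, generates an $(e^2,k^2)$-run of rational vectors of norm at most $C$, called the \emph{canonical run}. This run is infinite if $(e,k)\in\Pi$. Otherwise it is finite, and the algorithm reports its end.
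\end{lem}
\begin{proof}
Take a deterministic counter machine $\M$ \cite{Minsky} that starts with empty counters, adds $A$ and $Z$ to two of them in its first two instructions, and then runs forever exactly when $(A,Z)=(e^2,k^2)$ with $(e,k)\in\Pi$.

\emph{1) A recursive machine.} We define a machine $\HH$ with a finite control, a register $\rho\in[0,1]$, and finitely many stacks. The stacks hold finite or infinite words over a finite alphabet that includes a \emph{token} and a \emph{marker}. Each counter of $\M$ has a stack, and its value is the number of tokens above the top marker. There is also a history stack. Two further stacks are named \emph{own} and \emph{source}, with a control bit recording which is which.

To \emph{do} an instruction of $\M$ is to execute it on the counter stacks and push the instruction and its outcome on the history stack. To \emph{undo} is to pop this record and reverse the instruction. To add or subtract $Z$, the machine sets $\rho=0$ and then pushes or pops one token per move, subject to $Z(\rho^+-\rho)=1$, until $\rho=1$. It treats $A$ in the same way. Such a loop cannot last forever from any value of $\rho$, and starting from $\rho=0$ it can finish only if its parameter is a positive integer.

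The program of $\HH$ has two loops.
\begin{itemize}
\item[L1:] If source has a token on top, move it to own, do the next instruction of $\M$, \textsc{call}, and repeat L1. If source has a marker on top, go to L2.
\item[L2:] If own has a token on top, \textsc{call}, move one token from own to source, undo one instruction, and repeat L2. If own has a marker on top, \textsc{return}.
\end{itemize}
A \textsc{call} pops a token from own and pushes a marker on source and on every counter stack. It saves the return point and the current instruction of $\M$ on the history stack, exchanges the names own and source, and enters L1 with $\M$ at its first instruction. A \textsc{return} pops a marker from own and from every counter stack, pushes a token on source, exchanges the names, and pops and restores the saved data. If a required operation is impossible, $\HH$ is stuck. This includes doing an instruction after $\M$ has halted.

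\emph{2) Infinite executions.} Consider an infinite execution from an arbitrary configuration. The \emph{size} $N\in\{1,2,\dots,\infty\}$ of a call is the number of consecutive tokens on top of own just before it. The called copy starts with empty counters and has $N-1$ tokens available, so its own calls have finite size at most $N-1$. By induction, a call of finite size $N$ does the first $N-1$ instructions of $\M$, undoes them, and returns with all stacks restored. A call of infinite size therefore simulates $\M$ forever.

We claim that the sizes of the calls have no finite bound. Suppose they have one. Then all calls return, and we may disregard what happens inside them. In the remaining execution, each pass through L1 makes a call and lengthens the pile of tokens on own, and each pass through L2 makes a call and shortens it. Both loops therefore end, so \textsc{return} is executed infinitely often. If one of these returns leaves $j$ tokens on top of own, the next leaves at least $j+1$, because those $j$ tokens and one more are handed to source. But for $j\ge2$, a call of size at least $j-1$ occurs between the two returns. This contradiction proves the claim.

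Hence every infinite execution simulates arbitrarily many instructions of $\M$ from its start. It follows that $A$ and $Z$ are positive integers on which $\M$ does not halt.

Conversely, start $\HH$ in L1 with $\M$ at its first instruction, $\rho=0$, infinitely many tokens on source, and infinitely many markers on every other stack. The same induction shows that this \emph{canonical execution} is never stuck if $\M$ runs forever.

\emph{3) Polynomial encoding.} Number the symbols $0,\dots,B-1$. Represent a stack by $u\in[0,1]$, and the pushing of a symbol $j$ by $2Bu^+=u+2j$. Popping $j$ is the reverse equation. The images of $[0,1]$ under the $B$ push maps are disjoint, so every $u\in[0,1]$ determines a finite or infinite word on which these operations act correctly. Constant infinite words have rational codes. A top symbol is read by popping it and pushing it back. Give the control states rational codes in $[0,1]$.

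A configuration is now a point $\xi\in[0,1]^q$. Each of the finitely many rules of $\HH$ is a system of polynomial equations in $(A,Z,\xi,\xi')$ with integer coefficients. For each rule form the sum of the squares of its equations, and let $P_0$ be the product of these sums. Put $\zeta=(\xi,\eta_1,\dots,\eta_q)$ with $\eta_i\in\R^4$, and set
\[
P_1(\zeta)=\sum_i\big(\xi_i(1-\xi_i)-|\eta_i|^2\big)^2,\quad
P=P_0+P_1(\zeta)+P_1(\zeta').
\]
The sublevel sets of $P_1$ are bounded, which gives a). If $P=0$, then $\xi,\xi'\in[0,1]^q$ are related by a rule, so b) follows from step 2. The canonical execution has rational configurations, and every nonnegative rational is a sum of four rational squares, which can be found by search. This gives c).
\end{proof}

Our system has state $x=(a,m,z,b,c,\bar c)$ and process disturbance $w=(w_0,w_1)$. The components $c$, $\bar c$ and $w_1$ have the length of $\zeta$, and the others are scalars. The dynamics are
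\begin{equation}\label{eq:dyn}
\begin{aligned}
a^+&=a, & m^+&=m+1, & z^+&=z+w_0,\\
b^+&=w_0, & c^+&=w_1, & \bar c^+&=c,
\end{aligned}
\end{equation}
and there are five outputs:
\begin{equation}\label{eq:out}
\begin{aligned}
h(x)&=\big(a,\ m,\ z^2,\ az,\ z(1+m^2)^2R(x)\big),\\
R(x)&=b^2+P\big(a^2,z^2,(m-1)\bar c,\,mc\big).
\end{aligned}
\end{equation}
Changing the signs of $a$, $z$, $b$ and $w_0$ turns a trajectory into another one, which we call its \emph{mirror image}. While $R=0$, the two differ only in the first output, and a constant sensor bias can hide this difference.

\begin{thm}(No computable robust estimator)\label{thm:main}
The system \eqref{eq:dyn}--\eqref{eq:out} is i-IOSS. Nevertheless, the following hold.

a) No computable estimator for it is RGAS.

b) Every computable estimator for it has at least one of two defects. Either its error is unbounded along some trajectory with $\bar x_0=x(0)$ and bounded disturbances, or its error does not tend to zero along some trajectory with $w(t)\to0$ and $v(t)=0$ for all large $t$.

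c) Let $\Sigma_N$, $N=1,2,\dots$, be the i-IOSS system obtained by dividing the first output by $N$, and fix $\bar r>0$. No algorithm that receives $N$ as an additional input computes, for every $N$, an estimator for $\Sigma_N$ satisfying \eqref{eq:rgas} for all $s$ and all $r\le\bar r$, even if $\beta_x$ and $\alpha_x$ may depend on $N$.
\end{thm}
\begin{proof}
\emph{i-IOSS.} Let $E(s,r,t)$ be the supremum of $|\Delta x(t)|$ over pairs of trajectories $x,x'$ with $|\Delta x(0)|\le s$ and $\delta_i\le r$ for $i\le t$. The dynamics are affine, so for each $t$ this is at most a constant times $s+r$. It remains to verify the condition on $G$ in Lemma \ref{lem:iss}. Fix $s$ and $r>0$.

For $t\ge2$, the differences in $a,m,b,c,\bar c$ are each at most $r$. The third output gives $\big||z|-|z'|\big|\le\sqrt r$ at all times. In particular, $|\Delta z|\le\sqrt r$ whenever $zz'\ge0$. Let
\[
K(r)=\max\{k:\ (e,k)\in\Pi,\ e\le r+\sqrt r\},
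\]
with $K(r)=0$ if the set is empty. This number is finite, and it is zero for small $r$. We claim that for all large $t$, uniformly over the pairs, $z(t)z'(t)<0$ implies
\begin{equation}\label{eq:claim}
|z(t)|\le K(r)+r+\sqrt r+5r^{1/4}.
\end{equation}
Since $|\Delta z|\le2|z|+\sqrt r$, the claim gives the condition on $G$.

Suppose there are pairs violating the claim with $t$ arbitrarily large. For such a pair, let $[t_0,t]$ be the longest interval ending at $t$ on which $zz'<0$. Because $R\ge0$, the fifth output gives
\begin{equation}\label{eq:small}
|z|(1+m^2)^2R(x)\le r\quad\text{on }[t_0,t].
\end{equation}
If $t_0<i\le t$ and $|z(i)|\ge\sqrt r$, it follows that
\[
|z(i)-z(i-1)|=|b(i)|\le\frac{r^{1/4}}{1+m(i)^2}.
\]
Moreover, $\sum_i(1+m(i)^2)^{-1}\le1+\pi<5$. Backward induction from $t$ now shows that, on $[t_0,t]$,
\begin{equation}\label{eq:z}
|z(i)-z(t)|\le5r^{1/4},\quad|z(i)|>K(r)+r+\sqrt r.
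\end{equation}
If $t_0>0$, then $|z(t_0)|\le|\Delta z(t_0)|\le\sqrt r+r$, contrary to \eqref{eq:z}. Thus $t_0=0$. Consequently $|z(0)|\le s$, and $|z(i)|\le s+10r^{1/4}$ throughout. The identity
\[
a(z-z')=(az-a'z')-(a-a')z'
\]
gives $|a|(|z|+|z'|)\le r+r|z'|$, and hence $|a|\le\sqrt r+r$.

On the first or the last quarter of $[0,t]$ we have $|m|\ge t/4$. By \eqref{eq:small} and \eqref{eq:z}, $R$ tends to zero uniformly on that quarter as $t\to\infty$. With $\zeta(i)=m(i)c(i)$, we have for $i\ge1$
\[
R(x(i))=(z(i)-z(i-1))^2+P\big(a^2,z(i)^2,\zeta(i-1),\zeta(i)\big).
\]
The quantities $a$ and $z(i)$ are bounded, and so is $\zeta(i)$ on that quarter, by Lemma \ref{lem:ver}a). Shift the quarters to start at time zero and pass to a diagonal subsequence. In the limit we obtain constants $a_*,z_*$ and an infinite $(a_*^2,z_*^2)$-run, with $|a_*|\le r+\sqrt r$ and $|z_*|>K(r)$. By Lemma \ref{lem:ver}b), this contradicts the definition of $K(r)$. The system is therefore i-IOSS, and so is each $\Sigma_N$.

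In the rest of the proof, $\tilde z(t)$ is the $z$-component of the vector returned by the machine in Definition \ref{def:comp}.

\emph{a)} Suppose a computable estimator satisfies \eqref{eq:rgas}. Given positive integers $e,k$ and $\mu\ge2$, use the canonical run for $(e,k)$ to define
\[
x(t)=\Big(e,\ \mu+t,\ k,\ 0,\ \frac{\zeta_{t+1}}{\mu+t},\ \frac{\zeta_t}{\mu+t-1}\Big)
\]
for as long as $\zeta_{t+1}$ exists. This is a trajectory with $|w|\le C/\mu$ and $R=0$. Give the estimator the prior $\bar x_0=x(0)$ and the data
\[
y(t)=(-e,\ \mu+t,\ k^2,\ ek,\ 0).
\]
These data arise from $x$ with an exact prior and $|v|=2e$. Hence, for as long as $x(t)$ is defined,
\begin{equation}\label{eq:stay}
\tilde z(t)\ge k-\alpha_x(2e+C)-\tfrac14.
\end{equation}
They also arise from the mirror image with $v=0$. If $(e,k)\in\Pi$, the run is infinite, and so for large $\mu$
\begin{equation}\label{eq:switch}
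\limsup_{t\to\infty}\tilde z(t)\le-k+\alpha_x(C/\mu)+\tfrac14<0.
\end{equation}

Given $(e,k)$, perform two searches in alternation. The first looks for $(\mu,t)$ such that $x(t)$ is defined and $\tilde z(t)<0$. The second waits for the end of the canonical run. By \eqref{eq:switch} and Lemma \ref{lem:ver}c), at least one succeeds. Thus the set $\Omega$ of pairs for which the first search succeeds first is decidable, and it contains $\Pi$. By \eqref{eq:stay}, it contains only finitely many pairs with any given $e$.

If $W_e$ is finite, then $(e,\ell_e(t))\in\Pi\subseteq\Omega$ for large $t$. If $W_e$ is infinite, then $\ell_e(t)\to\infty$, so $(e,\ell_e(t))\notin\Omega$ for large $t$. This contradicts (F).

\emph{b)} For each $e$ we build one infinite trajectory, starting at $x(0)=(e,0,1,0,0,0)$. For $t\ge1$, choose $w_1$ so that $c(t)=\zeta(t)/t$, where $\zeta(t)$ steps through the canonical run for $(e,z(t))$. Keep $w_0=0$ while that run continues. When it ends, apply $w_0=1$ once and begin the canonical run for the new value of $z$. Give the estimator
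\[
\bar x_0=x(0),\qquad y(t)=h(x(t))-(2e,0,0,0,0).
\]
These data are rational and computable from $(e,t)$. Suppose the estimator has neither defect.

If $W_e$ is infinite, every canonical run ends, so $z(t)\to\infty$. The prior is exact and the disturbances are bounded. The error is therefore bounded, and $\tilde z(t)>0$ for large $t$.

If $W_e$ is finite, then $z(t)$ eventually stays at the value $k$ with $(e,k)\in\Pi$, and $R$ is eventually zero. The same data arise from the mirror image, with $w(t)\to0$ and with $v=(0,0,0,0,2z(1+m^2)^2R)$, which is eventually zero. Hence the estimate of $z$ tends to $-k$, and $\tilde z(t)<0$ for large $t$.

The sign of $\tilde z(t)$ thus contradicts (F).

\emph{c)} We may assume that $\bar r$ is rational. Repeat the proof of a), using for each $e$ the estimator for $N=\lceil4e/\bar r\rceil$, the first measurement $-e/N$, and only those $\mu$ with $\mu\ge2C/\bar r$. All disturbances then have norm at most $\bar r$. The function $\alpha_x$ now depends on $e$, which affects neither the finiteness of the bound in \eqref{eq:stay} nor \eqref{eq:switch}.
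\end{proof}

\begin{rem}
The obstruction is not the difficulty of global optimization. If the costs $V_t$ are semialgebraic over the rationals and can be generated from $t$ by an algorithm, then quantifier elimination computes a minimizer of \eqref{eq:fie} for this system whenever one exists. By Theorem \ref{thm:main}, no such FIE is RGAS. An RGAS estimator does exist, for example by Theorem \ref{thm:gain} below.
\end{rem}

\begin{rem}
Since \eqref{eq:dyn} is affine, applying \eqref{eq:ioss} at time $t-1$ shows that the system is also i-IOSS under the convention that omits the current output. Its dimension and degree are determined by the counter machine $\M$. We have not tried to minimize them.
\end{rem}

\section{RGAS under Partial Knowledge}\label{sec:partial}

We first suppose that the transient bound is known and the gain is not. We use the time-discounted form of i-IOSS \cite{ART,KM}.

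\begin{defn}(The class $\Sys(\beta)$)
Let $\beta\in\KL$ with $\beta(\cdot,t)\in\Kinf$ for every $t$. A system \eqref{eq:sys} belongs to $\Sys(\beta)$ if, for some $\sigma\in\KL$, any two trajectories satisfy for all $t\ge1$
\begin{equation}\label{eq:disc}
|\Delta x(t)|\le\max\Big\{\beta(|\Delta x(0)|,t),\ \max_{i\le t}\sigma(\delta_i,t-i)\Big\}.
\end{equation}
\end{defn}

Every such system is i-IOSS. Restarting \eqref{eq:disc} at intermediate times can improve it, so we define
\[
\beta^*(s,0)=s,\qquad\beta^*(s,t)=\min_{0\le i<t}\beta(\beta^*(s,i),t-i).
\]
Each $\beta^*(\cdot,t)$ is in $\Kinf$. It is the smallest value obtained by iterating $\beta$ over a partition of $[0,t]$.

\begin{assumption}\label{as:cost}
Each $V_t$ is continuous, nonnegative, radially unbounded, and zero exactly at the origin. It is nondecreasing in each argument, and it increases strictly when all arguments increase.
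\end{assumption}

Under this assumption the minimum in \eqref{eq:fie} is attained. Put $\bar V_t(s,r)=V_t(s;r,\dots,r)$, and let $\mathbf 1_i$ be the residual sequence that is one at time $i$ and zero elsewhere. For $0\le j\le t$, define
\begin{align*}
S_t(s,r)&=\max\{p:\ V_t(p;0)\le\bar V_t(s,r)\},\\
D_{t,j}(s,r)&=\max\{d:\ V_t(0;d\,\mathbf 1_{t-j})\le\bar V_t(s,r)\}.
\end{align*}
These are the largest prior deviation and the largest residual of age $j$ that the cost $\bar V_t(s,r)$ can pay for. Finally, let
\begin{align*}
D_j(r)&=\sup_s\,\limsup_{t\to\infty}D_{t,j}(s,r),\\
L(r)&=\sup_s\,\limsup_{t\to\infty}\beta^*\big(s+S_t(s,r),t\big).
\end{align*}

\begin{thm}(Exact conditions on the cost)\label{thm:cost}
Under Assumption \ref{as:cost}, the FIE \eqref{eq:fie} is RGAS for every system in $\Sys(\beta)$ if and only if all of the following hold:

a) $\sup_{t,j}D_{t,j}(s,r)<\infty$ for all $s,r$;

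b) $\sup_jD_j(r)<\infty$ for all $r$, and $D_j(r)\to0$ as $r\to0$ for each $j$;

c) $L(r)<\infty$ for all $r$, and $L(r)\to0$ as $r\to0$.
\end{thm}
\begin{proof}
\emph{Sufficiency.} Take two trajectories and a partition attaining $\beta^*(|\Delta x(0)|,t)$. If the first term of \eqref{eq:disc} is a valid bound on every piece, then $|\Delta x(t)|\le\beta^*(|\Delta x(0)|,t)$. Otherwise the second term is a valid bound at the end of some piece, and we apply \eqref{eq:disc} from that time to $t$, unless it already equals $t$. In both cases
\[
|\Delta x(t)|\le\max\Big\{\beta^*(|\Delta x(0)|,t),\ \max_{i\le t}\bar\sigma(\delta_i,t-i)\Big\},
\]
where $\bar\sigma$ is a $\KL$ majorant of $\sigma(d,j)$ and of $\max_{l\le j}\beta(\sigma(d,l),j-l)$.

Let $s,r$ be as in \eqref{eq:rgas}. The true trajectory costs at most $\bar V_t(s,r)$, so every minimizer has $p\le S_t(s,r)$ and $d_{t-j}\le D_{t,j}(s,r)$. Its error is therefore at most
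\[
E(s,r,t)=\max\Big\{\beta^*(s+S_t,t),\ \max_{j\le t}\bar\sigma(r+D_{t,j},j)\Big\}.
\]
By Assumption \ref{as:cost}, $E$ is finite and monotone, and it tends to zero with $(s,r)$ for fixed $t$. By a), the terms with large $j$ are small uniformly in $t$. Hence
\[
G(r)\le\max\Big\{L(r),\ \sup_j\bar\sigma(r+D_j(r),j)\Big\}.
\]
By b) and c), this is finite and tends to zero with $r$; here $\sup_jD_j(1)<\infty$ controls the large $j$. Lemma \ref{lem:iss} gives RGAS.

\emph{Necessity.} Fix $\varphi\in\Kinf$. We construct one system in $\Sys(\beta)$ on which RGAS of the FIE implies
\begin{multline}\label{eq:lower}
\max\big\{\beta^*(s+S_t,t),\ \beta^*(\varphi(D_{t,j}),\min\{j,t-1\})\big\}\\
\le4\beta_x(s+1,t)+4\alpha_x(2r)
\end{multline}
for all integers $s\ge0$, $t\ge1$, $0\le j\le t$ and all rational $r>0$. Here $S_t$ and $D_{t,j}$ are evaluated at $(s,r)$.

\emph{1) Test sequences.} For each such $(s,r,t,j)$ we define two tests. Each consists of state separations $e_0,\dots,e_t>0$ and output separations $q_0,\dots,q_t$.

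In the first test, $q_i=2r$ for all $i$, $e_0=s+1+S_t$, and
\begin{equation}\label{eq:rec}
e_l=\theta\min_{i<l}\beta(e_i,l-i).
\end{equation}
In the second, $q_i=2r$ except that $q_{t-j}=2r+D_{t,j}$. We start \eqref{eq:rec} from $e_0=s+1$. At the time $u=\max\{t-j,1\}$ we reset $e_u=\varphi(D_{t,j})$, and we continue \eqref{eq:rec} with $i\ge u$ only. In each test, take $\theta<1$ so close to one that $e_t$ is at least half of the corresponding term on the left of \eqref{eq:lower}.

\emph{2) The system.} Place the countably many tests on disjoint blocks of consecutive positive integers, with an unused integer between blocks. Write $e_k,q_k$ for the numbers placed at $k$. Let $U_k$ be an open disc about $(k,e_k/2)$ of radius less than $\min\{1,e_k\}/4$, and let $U_k^-$ be its reflection in the first axis. Take the radii so small that the finitely many strict inequalities $e_l<\beta(e_i,l-i)$ given by \eqref{eq:rec} in each test remain true when every $e_k$ is replaced by any distance between points of $U_k$ and $U_k^-$.

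The state is $(m,z)\in\R^2$, the dynamics do not depend on $w$, and
\begin{align*}
(m,z)^+&=(m+1,\ A(m)z),\\
h(m,z)&=\big(g(m,z),\ M(m),\ |z|,\ A(m)|z|,\ Q,\ zQ\big),
\end{align*}
where $Q=Q(m,|z|)$. The continuous functions are chosen as follows. We take $A>0$ with $A(k)=e_{k+1}/e_k$ inside each block, and $g=q_k$ on $U_k$ and $g=0$ on $U_k^-$. Let $H_k$ exceed both $\sup_{U_k}(1+A(m))z$ and $\max_{i\le t}D_{t,i}(s,r)$ for the test containing $k$. Let $M$ have slope at least one and increase by at least $H_k$ on each of $[k-\frac12,k-\frac14]$ and $[k+\frac14,k+\frac12]$. Let $Q\ge0$ vanish at the centers of the discs. Outside the discs we require $Q\ge1+A(m)$, and also $Q\ge H_k$ if $|m-k|\le\frac12$.

\emph{3) Membership in $\Sys(\beta)$.} Call two states \emph{masked} if one lies in $U_k$ and the other in $U_k^-$, for the same $k$. Unmasked states satisfy
\begin{equation}\label{eq:unmask}
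|\Delta x|,\ |\Delta x^+|\le4|\Delta h|.
\end{equation}
If $zz'\ge0$, this follows from the second, third and fourth outputs. If $zz'<0$, then either one state, say $(m,z)$, lies outside all the discs and their reflections, or the two lie in discs with different indices. The output $zQ$ in the first case, and $M$ in the second, gives $(1+A(m))|z|\le|\Delta h|$. The same three outputs as before then give \eqref{eq:unmask}.

Two trajectories that are masked throughout a time interval follow a single test. If the interval does not cross the reset, they obey the $\beta$-bound, by the choice of the radii. If it does, it contains the time at which their outputs differ by at least $D_{t,j}$. Their distance $l$ steps after the reset is then at most $2\beta^*(\varphi(D_{t,j}),l)$. Thus \eqref{eq:disc} holds on masked intervals, with a $\sigma$ depending only on $\beta$ and $\varphi$. For any other pair, use \eqref{eq:unmask} at the last unmasked time, followed by the bound for the remaining masked interval. This gives \eqref{eq:disc} with a larger $\sigma$.

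\emph{4) The error.} In a given test, let the true trajectory pass through the points $(k,-e_k/2)$, with $w=0$ and $v=(2r,0,\dots,0)$. Put the prior at distance $s+1$ directly above its initial point. The trajectory through the points $(k,e_k/2)$ has cost $V_t(S_t;0)$ in the first test and $V_t(0;D_{t,j}\mathbf 1_{t-j})$ in the second. Hence every minimizer costs at most $\bar V_t(s,r)$, and its residuals are below $H_k$.

The outputs $M$ and $Q$ now force a minimizer into $U_k\cup U_k^-$ at each time, and the sign of its second coordinate is constant. If that sign were negative, it would have $p>s$ and all $d_i\ge2r$, and it would cost more than $\bar V_t(s,r)$. So the sign is positive, and the error is at least $e_t/2$. This proves \eqref{eq:lower}.

\emph{5) Conclusion.} By monotonicity it suffices to consider integer $s$ and rational $r>0$. Condition c) follows directly from \eqref{eq:lower}. So does $D_j(r)\to0$, because $\beta^*(\varphi(\cdot),j)\in\Kinf$.

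If a) fails, take a sequence of pairs $(t,j)$ along which $D_{t,j}(s,r)$ increases to infinity. A sufficiently fast growing $\varphi$ makes the left side of \eqref{eq:lower} unbounded, whereas the right side is bounded. Finally, if $\sup_jD_j(r)=\infty$, choose $s_k,j_k$ with $\limsup_tD_{t,j_k}(s_k,r)>k$, and choose $\varphi$ with $\beta^*(\varphi(k),j_k)\ge k$. Then \eqref{eq:lower} gives $k\le4\alpha_x(2r)$ for every $k$, which is impossible.
\end{proof}

The conditions can always be met. For $V_t=\beta(2p,t)+\max_id_i$, a cost of the type used in \cite{HXY}, we have $D_{t,j}=\beta(2s,t)+r$ and $L(r)\le r$. They cannot be met for all $\beta$ at once, even by an uncomputable cost.

\begin{cor}(No universal cost)\label{cor:univ}
For every cost satisfying Assumption \ref{as:cost}, there is an i-IOSS system with two states and continuous $f,h$ for which the FIE is not RGAS.
\end{cor}
\begin{proof}
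The systems built in the necessity proof have two states, so it suffices to violate one of a)--c) for some $\beta$. Suppose b) holds, and take $r>0$ with $D_0(r)<1$. For each $s$ and all large $t$,
\[
\bar V_t(0,1)\ge V_t(0;\mathbf 1_t)>\bar V_t(s,r)\ge V_t(s;0).
\]
Thus $S_t(0,1)\to\infty$. Choose $t_k\to\infty$ such that $p_k=S_{t_k}(0,1)$ is strictly increasing, and choose $\psi\in\Kinf$ with $\psi(p_k)\ge2^{t_k}\psi(p_{k-1})$. For $\beta(s,t)=\psi^{-1}(2^{-t}\psi(s))$ we have $\beta^*=\beta$ and $\beta(p_k,t_k)\ge p_{k-1}$. Hence $L(1)=\infty$.
\end{proof}

We next suppose that the gain $\alpha$ in \eqref{eq:ioss} is known and the transient bound is not. At time $t$, put $\tau=\lfloor t/2\rfloor$ and solve two problems. First minimize $p+\max_id_i$ over candidate trajectories on $[0,t]$. Let $\chi^1$ be a minimizer and $r_1$ its largest residual. Then minimize $\max_{\tau\le i\le t}d_i$ over candidate trajectories on $[\tau,t]$, subject to
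\begin{equation}\label{eq:ball}
|\chi(\tau)-\chi^1(\tau)|\le\alpha(2r_1)+r_1,
\end{equation}
and return the final state of a minimizer. Both minima are attained.

\begin{thm}(The gain suffices)\label{thm:gain}
The two-stage estimator is RGAS for every system that satisfies \eqref{eq:ioss} with the gain $\alpha$ and some $\beta\in\KL$.
\end{thm}
\begin{proof}
Let $s,r$ be as in \eqref{eq:rgas}. Comparison with the true trajectory gives $|\chi^1(0)-\bar x_0|+r_1\le s+r$. With $b=\beta(2s+r,\tau)$, it follows that
\[
|x(\tau)-\chi^1(\tau)|\le b+\alpha(r+r_1).
\]
If $r_1\ge\max\{r,b\}$, the true trajectory satisfies \eqref{eq:ball}, so the second minimum is at most $r$. Otherwise that minimum is at most $r_1<\max\{r,b\}$, because $\chi^1$ is feasible. In both cases, the state of the second minimizer at time $\tau$ is within
\[
\Gamma=\beta(2s+r,0)+2\alpha(2s+2r)+s+r
\]
of $x(\tau)$. Applying \eqref{eq:ioss} on $[\tau,t]$ bounds the final error by
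\[
E(s,r,t)=\beta(\Gamma,t-\tau)+\alpha(r+\max\{r,b\}).
\]
Lemma \ref{lem:iss} applies with $G(r)=\alpha(2r)$.
\end{proof}

\section{Examples}\label{sec:ex}

We apply Theorem \ref{thm:cost} to three families of costs. All constants are positive, and $\gamma\in\Kinf$.

\emph{Exponential weights.} Let $\beta(s,t)=c_1sb_1^t$ with $c_1\ge1>b_1$, and let $V_t=p^{a_2}b_2^t+\gamma(\max_id_i)$. Then $\beta^*=\beta$ for $t\ge1$, and
\[
\gamma(D_{t,j})=s^{a_2}b_2^t+\gamma(r),\qquad S_t^{a_2}=s^{a_2}+\gamma(r)b_2^{-t}.
\]
The FIE is therefore RGAS throughout $\Sys(\beta)$ exactly when
\[
b_1^{a_2}\le b_2<1.
\]
The lower limit in \cite[Corollary 3]{HXY} is thus sharp for this $\beta$. The range $b_2\ge1$, which the arXiv version of that paper also permits, fails for the class, although it may work for a particular plant. For the values $b_1=0.9$ and $a_2=2$ used there, the exact range is $0.81\le b_2<1$.

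\emph{Polynomial weights.} Let $\beta(s,t)=c_1s^{a_1}(t+1)^{-b_1}$ with $a_1>1$, and let $V_t=p^{a_2}(t+1)^{-b_2}+\gamma(\max_id_i)$. Conditions a) and b) hold, and $S_t^{a_2}=s^{a_2}+\gamma(r)(t+1)^{b_2}$. The bound $\beta$ halves a separation $s$ within $\lceil(2c_1s^{a_1-1})^{1/b_1}\rceil$ steps. Repeated halving gives $\beta^*(s,t)\le\epsilon$ once $t\ge C_\epsilon(1+s^{(a_1-1)/b_1})$, for a constant $C_\epsilon$. On the other hand, if $c_1s^{a_1-1}\ge(t+1)^{b_1}$, then $\beta(s,l)\ge s$ for all $l\le t$, and so $\beta^*(s,t)\ge s$. Consequently $L\equiv0$ if
\[
\frac{a_2}{b_2}>\frac{a_1-1}{b_1},
\]
and otherwise $L(r)=\infty$ for large $r$. This inequality is the exact condition for $\Sys(\beta)$. The sufficient condition of \cite[Corollary 2]{HXY} is $a_2/b_2\ge a_1/b_1$.

\emph{Sums of stage costs.} Let $V_t=\rho_t(p)+\sum_{j\le t}l_j(d_{t-j})$ with $\rho_t,l_j\in\Kinf$. This includes discounted and undiscounted least squares. Suppose a) holds. For $(s,r)=(0,1)$ it gives a number $D$ with $l_j(D)\ge l_0(1)$ for every $j$. For $(s,r)=(0,D)$ it then gives $D'$ with $l_0(D')\ge(t+1)l_0(1)$ for every $t$, which is impossible. Hence no such cost works throughout any class $\Sys(\beta)$. Unlike the max-norm cost, it needs information about the system beyond the transient bound.

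\section{Conclusions}\label{sec:con}

Detectability guarantees that a robustly globally stable estimator exists, but not that one can be computed, even for affine dynamics with a polynomial sensor. A transient bound or a gain, supplied in addition to the model, is enough to specify such an estimator. For a known transient bound in time-discounted form, we characterized the monotone FIE costs that succeed.

The negative results rely on unbounded state spaces, and the polynomial example is artificial. It remains open how small its dimension and degree can be, and which structural properties of a polynomial model, short of exponential detectability, ensure a computable RGAS estimator.

\end{document}
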